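# Independence and 2-monotonicity: an undominated product for binary flag models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual notions of independence for imprecise probabilities destroy 2-monotonicity, and the general method for finding a best 2-monotone outer approximation is a linear program with one unknown per event. This paper introduces flag models, whose upper probabilities are weighted sums of dimensions, together with an associative product. The main result concerns flag models over the two-element field, which include all contaminations of a uniform distribution on a finite space. For any number of such marginals, the product is an *undominated* 2-monotone outer approximation of the strong product. It keeps the marginals and is evaluated by one Gaussian elimination. For identical contaminated uniform marginals, neither precise nor vacuous, it gives exponentially small upper probability to some events whose plausibility under random set independence tends to one. Over the rationals, the construction yields conservative, marginal-preserving 2-monotone joint models, not necessarily undominated, for belief functions, probability intervals and concave distortions.

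*Keywords:* credal sets, outer approximation, strong product, random sets, flag matroids

## 1. Introduction

Independence lets us build a joint model from marginal ones, and 2-monotonicity lets us compute with it. Destercke [10] showed that the two are in conflict: strong independence, epistemic irrelevance and epistemic independence all lose 2-monotonicity. He therefore looked for a conservative 2-monotone substitute that is easy to build, and proposed the product of Möbius inverses. He also observed that this product is not the most specific substitute, and that finding a best one appears to require linear programming [4, 17]. For $n$ two-valued variables, such a program has $2^{2^n}$ unknowns. One seems forced to choose between an explicit approximation and a best one.

We show that there is a class of models, closed under an associative product, for which no choice is needed. We call them *binary flag models*. The word binary refers to the field $\mathbb F_2$, not to the number of states. The class contains all precise and vacuous models and all contaminations of uniform distributions, as well as models that are not belief functions. All spaces in this paper are finite, and the results are as follows.

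- For any number of binary flag models, the product is an undominated 2-monotone outer approximation of the joint models given by strong independence, epistemic irrelevance and epistemic independence (Theorem 7).
- For identical contaminated uniform marginals with contamination rate in $(0,1)$, it is never less precise than random set independence and can be exponentially more precise. No conservative belief function with these marginals achieves any such gain (Theorem 11).
- For belief functions, probability intervals and concave distortions, a version over $\mathbb Q$ is 2-monotone and conservative, keeps the marginals, and factorises over events (Theorem 6). We do not claim that this version is undominated.

Products of capacities have been studied in [9, 13, 14]. The use of Kronecker products to multiply rank functions is classical in matroid theory [15]. It has recently been studied for submodular functions [1, 2] and for binary matroids [12]. Our marginal models are weighted versions of representable flag matroids [3], and we multiply them by the standard tensor product of filtered vector spaces. What is new is the use of this operation as a notion of independence, and above all its optimality. The closest antecedent we know is Lucas's theorem [16] that a connected binary matroid has no other connected matroid of the same rank below it. Theorem 7 instead compares a weighted sum of rank functions with arbitrary real-valued submodular functions.

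Section 2 fixes notation, and Section 3 explains why the Möbius product must be replaced. Section 4 defines the new product and Section 5 gives its basic properties. Section 6 proves the main theorem. Section 7 measures the precision gained, and Section 8 gives examples.

## 2. Preliminaries

### 2.1. 2-monotone models

It is convenient to work with the upper probability $u(A)=1-\underline P(A^c)$. The lower probability $\underline P$ is 2-monotone exactly when $u$ is submodular:
$$u(A)+u(B)\ge u(A\cap B)+u(A\cup B).$$
When equality holds, we call $(A,B)$ a *modular pair*. A *2-monotone model* on $\mathcal X$ is a nondecreasing submodular $u$ with $u(\emptyset)=0$ and $u(\mathcal X)=1$. Its credal set $\mathcal M(u)$ consists of the probabilities $p$ with $p(A)\le u(A)$ for all $A$.

Each linear order on $\mathcal X$ determines one probability that agrees with $u$ on all initial segments. These probabilities are the extreme points of $\mathcal M(u)$, and upper expectations are Choquet integrals with respect to $u$ [6]. We write $A+x$ and $A-x$ for adding and removing a point.

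### 2.2. Joint models and staircases

Let $u_1,\dots,u_n$ be 2-monotone models on $\mathcal X_1,\dots,\mathcal X_n$. We use the following joint upper probabilities [7, 8].

- The *strong product* $u_{SI}$ is the upper envelope of the products $p_1\otimes\dots\otimes p_n$ with $p_i\in\mathcal M(u_i)$.
- The *irrelevant extension* $u_{IR}$ is the upper envelope of the mass functions $\prod_i p_i(x_i\mid x_1,\dots,x_{i-1})$ whose $i$-th conditionals all lie in $\mathcal M(u_i)$. There is one such extension for each ordering of the variables.
- *Epistemic independence* gives a model $u_{EI}$ with $u_{SI}\le u_{EI}\le u_{IR}$.
- If the marginals are belief functions, given by random sets $\Gamma_i$, *random set independence* gives $u_{RI}(E)=\Pr(E\cap\prod_i\Gamma_i\ne\emptyset)$ with the $\Gamma_i$ independent.

A model $v$ *outer-approximates* $u$ if $v\ge u$. A 2-monotone outer approximation $v$ is *undominated* if no other 2-monotone model $v'$ satisfies $u\le v'\le v$.

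Given linear orders on the $\mathcal X_i$, a *staircase* is an event that is closed downwards in the product order. When no orders are specified, we mean a staircase for some choice of orders.

**Lemma 1.** *Let $v\ge u_{SI}$ be a 2-monotone model with marginals $u_i$. Fix linear orders, with associated extreme points $p_i$. Every staircase $A$ for these orders satisfies*
$$v(A)=(p_1\otimes\dots\otimes p_n)(A).\tag{1}$$
*Moreover, any model satisfying (1) for all orders has upper and lower probabilities that factorise over Cartesian products.*

*Proof.* Put $p=\bigotimes_i p_i\le v$. If $p$ and $v$ agree on $A$ and $B$, then
$$p(A\cap B)+p(A\cup B)=v(A)+v(B)\ge v(A\cap B)+v(A\cup B),$$
so they agree on $A\cap B$ and $A\cup B$. They agree on cylinders over initial segments, and every staircase is a union of intersections of such cylinders.

For the last claim, $\prod_iA_i$ is a staircase when each $A_i$ is listed first, and then $p_i(A_i)=u_i(A_i)$. Its complement is a staircase when each $A_i$ is listed last, and then $p_i(A_i)=1-u_i(A_i^c)$. ∎

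## 3. The case of Möbius independence

Proposition 3 of [10] states that the product of Möbius inverses preserves 2-monotonicity. This is true for belief functions, but not in general. Difficulties with this product outside belief functions are also discussed in [9].

**Example 1.** Let both marginals be $u(A)=\min(|A|,2)/2$ on $\{1,2,3\}$. The lower probability has Möbius mass $1/2$ on each pair and $-1/2$ on the whole space. The Möbius product gives every point upper probability $1/4$. Any two focal sets intersect, so every focal rectangle meets the diagonal. The diagonal therefore has upper probability $1>3/4$. The product is not subadditive, hence neither coherent nor 2-monotone.

**Remark 1.** Any replacement must restrict the marginals. By Lemma 1, a conservative 2-monotone joint model with the right marginals is multiplicative on rectangles. By [2, Theorem 7.1], if one marginal is that of Example 1, this forces the other to satisfy Ingleton's inequality. The normalised rank function of the Vámos matroid does not satisfy it.

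## 4. Extending random set independence through flags

### 4.1. Flag models

Let $K$ be a field and $\mathcal Z$ a set of $N$ points. A *weighted basis* is a basis $f_1,\dots,f_N$ of the space $K^{\mathcal Z}$ of functions, with real weights $w_1\ge\dots\ge w_N\ge0$. Put $w_{N+1}=0$ and
$$L_k=\operatorname{span}(f_1,\dots,f_k),\qquad F_s=\operatorname{span}\{f_k:w_k\ge s\}\quad(s>0).$$
Let $\rho_k(E)=\dim(L_k|_E)$, where $L|_E$ denotes the space of restrictions to $E$ of the functions in $L$.

**Definition 1 (Flag model).** The set function of a weighted basis is
$$u(E)=\sum_{k=1}^N(w_k-w_{k+1})\rho_k(E)=\int_0^\infty\dim(F_s|_E)\,ds.\tag{2}$$
It is a *flag model* if the weights sum to one, and a *binary flag model* if moreover $K=\mathbb F_2$.

Each $\rho_k$ is the column rank function of a matrix, so it is nondecreasing and submodular. Since $u(\mathcal Z)=\sum_kw_k$, flag models are 2-monotone models.

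Summation by parts gives an algorithm for $u(E)$. Go through the basis in order, and collect $w_k$ whenever $f_k|_E$ is not a linear combination of the earlier restrictions. This is one Gaussian elimination. It also shows that $u(E)$ is a sum of exactly $|E|$ weights.

**Lemma 2.** *Let a weighted basis $(f_z,w_z)$ be indexed by $z\in\mathcal Z$, and suppose that $f_z$ vanishes on $A$ for every $z\notin A$. Then $(f_z|_A)_{z\in A}$ and $(f_z|_{A^c})_{z\notin A}$, with the same weights, are weighted bases. Their set functions are $E\mapsto u(E)$ and $E\mapsto u(A\cup E)-u(A)$, respectively. In particular, $u(A)=\sum_{z\in A}w_z$.*

*Proof.* The matrix of the basis is block triangular, so both diagonal blocks are invertible. The functions indexed by $A$ are independent on $A$, and the others vanish there. This gives the first set function. For $E\subseteq A^c$, it also shows that $\dim(F_s|_{A\cup E})$ equals $\dim(F_s|_A)$ plus the rank on $E$ of the $f_z$ with $z\notin A$ and $w_z\ge s$. Integrate over $s$. ∎

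**Lemma 3.** *Fix a linear order on $\mathcal Z$. By adding to each $f_k$ a combination of $f_1,\dots,f_{k-1}$, one can arrange that the first points at which the $f_k$ are nonzero are distinct. For a flag model, placing each weight at the corresponding point gives the extreme point associated with the order.*

*Proof.* Treat the functions in turn. While $f_k$ has the same first nonzero point as an earlier function, subtract a multiple of that function to cancel this entry. The first nonzero point moves strictly forward and $f_k$ never becomes zero, so the process stops. The spaces $L_k$ are unchanged. Lemma 2 now applies to every initial segment. ∎

We call the resulting basis *triangular*, and these points its *leading points*.

**Example 2.** The following are flag models over every field. In particular, they are binary.

- *Precise probabilities.* Give the indicator $1_z$ weight $p(z)$.
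- *Contaminated uniform models,* $u(A)=\varepsilon+(1-\varepsilon)|A|/N$ for $A\neq\emptyset$. Put $\eta=(1-\varepsilon)/N$. Give the constant function weight $\varepsilon+\eta$, and give $N-1$ of the indicators weight $\eta$. The case $\varepsilon=1$ is the vacuous model.
- *Pari-mutuel models,* $u(A)=\min\{1,(1+\delta)|A|/N\}$ with $0\le\delta\le1/(N-1)$. Give weight $(1+\delta)/N$ to each member of a basis of the functions with sum zero. Give the remaining weight to one indicator.
- *Mixtures of these on disjoint spaces.* Extend the basis functions by zero and scale their weights. The set functions then add.

Over $\mathbb Q$, every *symmetric* 2-monotone model $u(A)=w_1+\dots+w_{|A|}$ is a flag model. Take $\mathcal Z=\{1,\dots,N\}$ and the *power basis* $f_k(z)=z^{k-1}$, for which $\rho_k(A)=\min(k,|A|)$.

### 4.2. The product

The *product* of weighted bases $(f^i_a,w^i_a)$ on $\mathcal Z_1,\dots,\mathcal Z_n$ consists of the functions $f^1_{a_1}\otimes\dots\otimes f^n_{a_n}$ on $\prod_i\mathcal Z_i$, with weights $w^1_{a_1}\cdots w^n_{a_n}$. This operation is associative and commutative. Its spaces are
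$$F_s=\sum_{s_1\cdots s_n\ge s}F^1_{s_1}\otimes\dots\otimes F^n_{s_n},\tag{3}$$
so making the factors triangular does not change its set function.

A *representation* of a model $u$ on $\mathcal X$ consists of a weighted basis on some set $\mathcal Z$, with set function $u'$, and a map $\pi:\mathcal Z\to\mathcal X$ such that $u(A)=u'(\pi^{-1}A)$.

**Definition 2 (Flag independence).** Given representations of $u_1,\dots,u_n$ over one field, let $u'$ be the set function of the product basis. The *flag product* is
$$u_{FI}(E)=u'\big((\pi_1\times\dots\times\pi_n)^{-1}E\big).$$
When the marginals are given as flag models, each $\pi_i$ is the identity.

Random set independence is a special case. Represent a belief function on the disjoint union of its focal sets, as a mixture of vacuous models. The product basis then gives the indicator of each focal box the product of the masses, and all other weights are zero. Other representations can give different products. For binary flag models, however, there is no ambiguity.

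**Proposition 4.** *The product over $\mathbb F_2$ of binary flag models depends only on their upper probabilities.*

*Proof.* By (3), it suffices to recover $F_s$ from $u$. Let $\mathcal B$ be the family of sets $B$ for which restriction $F_s\to K^B$ is bijective. By triangularity, $\{z:p(z)\ge s\}$ belongs to $\mathcal B$ for each extreme point $p$. Conversely, list $B\in\mathcal B$ first. Then $\dim(F_s|_B)=|\{z\in B:p(z)\ge s\}|$, which forces $B=\{z:p(z)\ge s\}$. Hence $u$ determines $\mathcal B$.

Fix $B\in\mathcal B$. For $b\in B$, the function in $F_s$ that equals $1_b$ on $B$ is nonzero at $z\notin B$ exactly when $B-b+z\in\mathcal B$. Over $\mathbb F_2$ this determines these functions, and they span $F_s$. ∎

## 5. Properties of flag independence

### 5.1. Factorisation and conservativeness

**Proposition 5.** *For marginals represented over one field, the following hold.*

1. *$u_{FI}$ is a 2-monotone model with marginals $u_1,\dots,u_n$.*
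2. *If $A$ and $B$ depend on disjoint groups of variables, the upper and lower probabilities of $A\cap B$ both factorise.*
3. *$u_{FI}\ge u_{IR}\ge u_{EI}\ge u_{SI}$, for every ordering of the variables.*
4. *If a function is nonincreasing in every variable for some linear orders, its upper and lower expectations are those of the strong product.*

*Moreover, the marginal of $u_{FI}$ on a group of variables is the flag product of that group.*

*Proof.* We first show that $u_{FI}$ satisfies (1). Given orders on the $\mathcal X_i$, order each $\mathcal Z_i$ so that $\pi_i$ is nondecreasing, and make the bases triangular. The product function whose leading points form the tuple $z$ vanishes at $y$ unless $y\ge z$. The preimage of a staircase is a staircase, so Lemma 2 applies to it. Together with Lemma 3, this gives (1).

The model is 2-monotone by (2). By associativity, a group of variables and its complement can be treated as two variables. The last claim of Lemma 1 then gives item 2 and all the statements about marginals.

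For item 3, symmetry, associativity and induction reduce us to two variables. Let $p$ be the extreme point of $\mathcal M(u_1)$ for an order $x_1,x_2,\dots$, and put $C_k=\{x_1,\dots,x_k\}\times\mathcal X_2$. Write $E_x$ for the section of $E$ at $x$. By submodularity,
$$
\begin{aligned}
u_{FI}(E)&=\sum_k\big[u_{FI}(E\cap C_k)-u_{FI}(E\cap C_{k-1})\big]\\
&\ge\sum_k\big[u_{FI}(C_{k-1}\cup(E\cap C_k))-u_{FI}(C_{k-1})\big]
=\sum_kp(x_k)\,u_2(E_{x_k}).
\end{aligned}
$$
The last step uses (1), with $E_{x_k}$ listed first in the $k$-th term. The inequality extends by linearity to all $p\in\mathcal M(u_1)$, which proves item 3.

In item 4, the upper level sets are staircases for the same orders. By (1), the Choquet integral equals the expectation under $\bigotimes_i p_i$. It is thus at most the strong upper expectation, and item 3 gives equality. For the lower expectation, change the sign and reverse the orders. ∎

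Item 4 is a Fubini property in the sense of Ghirardato [13].

### 5.2. Usual families of marginals

A *probability-interval model* is $u(A)=\min\{b(A),1-a(A^c)\}$, where $0\le a\le b$ are additive and $a(\mathcal X)\le1\le b(\mathcal X)$. A *concave distortion* is $u=g\circ P$, where $P$ is a probability and $g$ is continuous, concave and nondecreasing, with $g(0)=0$ and $g(1)=1$.

**Theorem 6.** *Suppose that each marginal is a belief function, a probability-interval model or a concave distortion. Then some joint model $v$ satisfies items 1–4 of Proposition 5 and the following bound. For every group $I$ of marginals given as distortions $g_i\circ P_i$, and every event $E$ depending only on this group,*
$$v(E)\le g_I\Big(\big(\textstyle\bigotimes_{i\in I}P_i\big)(E)\Big),\qquad
g_I(t)=\sup_{\substack{S\subseteq[0,1]^I\\ \operatorname{vol}S=t}}\int_S\prod_{i\in I}g_i'(y_i)\,dy.$$

*Proof.* Assume first that the interval bounds and the $P_i$ are rational. We represent each marginal over $\mathbb Q$, with $N$ a common denominator of its data. Belief functions were treated in Section 4.2.

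For intervals, write $u(A)=a(A)+\min\{(b-a)(A),1-a(\mathcal X)\}$. Above each $x$, take one point whose indicator has weight $a(x)$, and $N(b(x)-a(x))$ further points. On the set of all further points, use the power basis. Give its first $N(1-a(\mathcal X))$ members weight $1/N$ and the others weight zero.

For a distortion, take $NP(x)$ points above $x$. Use the power basis with $w_k=g(k/N)-g((k-1)/N)$.

Proposition 5 applies to the resulting product. For a group $I$ of distortions, the product weights are the integrals of $\prod_i g_i'$ over the cells of a grid, each of volume $1/\prod_iN_i$. Since $v(E)$ is the sum of $(\bigotimes_iP_i)(E)\prod_iN_i$ of these weights, the bound follows.

In general, approximate the data by rational data, widening the intervals, and take a convergent subsequence of the joint models. Strong upper expectations are maxima over finitely many products of extreme points, and irrelevant ones are iterated Choquet integrals. Both depend continuously on the marginals. Since $g_I$ is continuous, all the properties pass to the limit. ∎

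Up to reparametrisation, $g_I$ is the tensor product of trade-off functions used in differential privacy [11]. Here a single 2-monotone model obeys these bounds for all groups at once.

## 6. Flag independence as an undominated approximation

We now come to the main result.

**Theorem 7.** *Let $u_1,\dots,u_n$ be binary flag models, with flag product $u_{FI}$ over $\mathbb F_2$. If a 2-monotone model $v$ satisfies $u_{SI}\le v\le u_{FI}$, then $v=u_{FI}$. Thus $u_{FI}$ is an undominated 2-monotone outer approximation of $u_{SI}$, of $u_{EI}$ and of every $u_{IR}$.*

Such a $v$ agrees with $u_{FI}$ on staircases, and we must spread this equality to all events. The tool is the following observation. If $v\le u$ is submodular and $D=u-v$, then every modular pair $(A,B)$ of $u$ satisfies
$$0\le D(A)\le D(A)+D(B)\le D(A\cap B)+D(A\cup B).\tag{4}$$

### 6.1. A descent lemma

Fix a weighted basis over $\mathbb F_2$, with set function $u$. Call a set $E$ of size $k$ an *interpolation set* if $\rho_k(E)=k$. Every function on $E$ then has a unique extension in $L_k$. The empty set is an interpolation set.

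**Lemma 8.** *Number the points $z_1,\dots,z_N$ so that every $B_k=\{z_1,\dots,z_k\}$ is an interpolation set. Let $v\le u$ be submodular, let $D=u-v$, and let $R$ be either $\emptyset$ or $\{z_1\}$. Suppose that $D(E)=0$ for every interpolation set $E\supseteq R$ with $|E\setminus B_{|E|}|\le1$. Then $D(E)=0$ for every $E\supseteq R$.*

*Proof.* Identify $z_j$ with $j$. For a set $E$ of size $k$, define the nonnegative integer
$$\nu(E)=\sum_{j\in E}j-\frac{k(k+1)}2.$$
We argue by induction on $\nu(E)$, over the sets $E\supseteq R$. Put
$$S=E\setminus B_k,\qquad T=B_k\setminus E,\qquad C=E\cap B_k.$$
Then $|S|=|T|$. If both sets are empty, the hypothesis applies, so assume they are not.

For $e\in S$ and $b\in T$, we have $e>k\ge b$, and hence
$$\nu(E-e)=\nu(E)-e+k<\nu(E),\qquad \nu(E+b)=\nu(E)+b-k-1<\nu(E).$$
Both sets contain $R$, so $D(E-e)=D(E+b)=0$. If some pair $(E,E-e+b)$ is modular for $u$, then (4) gives $D(E)=0$.

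Suppose that none of these pairs is modular. We show that $E$ is then an interpolation set with $|S|=1$, so that the hypothesis applies.

By (2), for each $e\in S$ and $b\in T$ there is an index $l=l(e,b)$ with
$$\rho_l(E)-\rho_l(E-e)=1,\qquad \rho_l(E+b)-\rho_l(E+b-e)=0.$$
The first equation says that some function in $L_l$ equals $1_e$ on $E$. The second says that every such function is nonzero at $b$. Since the field is $\mathbb F_2$, its value there is $1$. Taking differences shows that every function in $L_l$ that vanishes on $E$ also vanishes at $b$.

For $e\in S$, let $\sigma(e)$ be the least index for which $L_{\sigma(e)}$ contains a function $\psi_e$ equal to $1_e$ on $E$. Since $\sigma(e)\le l(e,b)$ for all $b$, we have $\psi_e=1$ on $T$.

Let $m=\max_{e\in S}\sigma(e)$, attained at $e^*$. Since $m\le l(e^*,b)$ for all $b$, every function in $L_m$ that vanishes on $E$ vanishes on $T$. If $\psi\in L_m$ vanishes on $C$, we can apply this to $\psi-\sum_{e\in S}\psi(e)\psi_e$, and obtain
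$$\psi(b)=\sum_{e\in S}\psi(e)\qquad\text{for all }b\in T.\tag{5}$$

For $b\in T$, let $\lambda_b\in L_k$ be the function equal to $1_b$ on $B_k$. There are two cases.

- Suppose $m\ge k$. By (5), $\lambda_b$ is constant on $T$, so $T=\{b\}$ and $S=\{e\}$. Equation (5) also gives $\lambda_b(e)=1$.
- Suppose $m<k$. For distinct $e,e'\in S$, the function $\psi_e-\psi_{e'}$ would be a nonzero element of $L_k$ vanishing on $B_k=C\cup T$. This is impossible, so again $S=\{e\}$ and $T=\{b\}$. Now $\psi_e=\lambda_b$, and therefore $\lambda_b(e)=1$.

In both cases, $\lambda_b$ is the only nonzero function in $L_k$ that vanishes on $C$, and it does not vanish at $e$. Hence $E=C+e$ is an interpolation set. ∎

### 6.2. From staircases to all events

The next statement allows unnormalised weights, which the induction needs.

**Proposition 9.** *Let $u$ be the set function of a product of weighted bases over $\mathbb F_2$, on $\mathcal Z=\prod_i\mathcal Z_i$. If $v\le u$ is submodular and agrees with $u$ on all staircases, then $v=u$.*

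*Proof.* We use induction on $N=|\mathcal Z|$. If $N=1$, every event is a staircase. Let $N\ge2$ and $D=u-v$. A *slice* is a set $H$ obtained by fixing the $i$-th coordinate, where $|\mathcal Z_i|\ge2$.

*Step 1: if $(E,H)$ is modular for some slice $H$, then $D(E)=0$.*

List the fixed value first in $\mathcal Z_i$, and make all factors triangular. By Lemma 2, the restriction of $u$ to $H$ and the function $u(H\cup\cdot)-u(H)$ on $H^c$ are set functions of weighted bases. Both bases are again products, on smaller spaces.

A staircase of $H$ is a staircase of $\mathcal Z$, and so is the union of $H$ with a staircase of $H^c$. In particular $v(H)=u(H)$. The induction hypothesis therefore applies to the restriction of $v$ and to $v(H\cup\cdot)-v(H)$. So $D$ vanishes on all subsets and all supersets of $H$, and (4) proves the claim.

*Step 2: fixing the flag.*

Number each factor basis by nonincreasing weight. Number the product functions $\varphi_1,\dots,\varphi_N$ by nonincreasing weight, breaking ties by the lexicographic order of their index tuples. A tuple that is componentwise smaller then comes earlier. In particular, $\varphi_1=f^1_1\otimes\dots\otimes f^n_1$.

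Making the factors triangular, for any orders, thus changes each $\varphi_k$ only by a combination of its predecessors. The function $\varphi_1$, the spaces $L_k$ and the interpolation sets do not depend on these orders.

*Step 3: if $\varphi_1(x)=1$, then $D$ vanishes on every event containing $x$.*

List the $i$-th coordinate of $x$ first in each $\mathcal Z_i$, and make the factors triangular. Let $z_k$ be the tuple of leading points of the factors of $\varphi_k$. Then $z_1,\dots,z_N$ enumerate $\mathcal Z$, and $z_1=x$.

We have $\varphi_j(z_j)=1$, and $\varphi_j(z)=0$ unless $z\ge z_j$ in the product order. So the matrix $(\varphi_j(z_l))_{j,l\le k}$ becomes triangular, with unit diagonal, when its points are listed compatibly with that order. Hence each $B_k=\{z_1,\dots,z_k\}$ is an interpolation set.

By Lemma 8 with $R=\{x\}$, it suffices to treat an interpolation set $E\ni x$ of size $k$ with $|E\setminus B_k|\le1$. The set $B_k\setminus E$ has at most one point, and this point is not $x$. We can therefore choose a slice $H$ through $x$ that avoids $B_k\setminus E$. The function $\varphi_j$ vanishes on $H$ unless $z_j\in H$, so
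$$\rho_k(H)\le|B_k\cap H|\le|E\cap H|=\rho_k(E\cap H).$$
Consequently,
$$\text{every function in $L_k$ that vanishes on $E\cap H$ vanishes on $H$.}\tag{6}$$

We claim that $(E,H)$ is modular for every $\rho_l$. For $l\le k$, statement (6) gives
$$\rho_l(E\cap H)=\rho_l(H),\qquad\rho_l(E\cup H)=\rho_l(E).$$
Now let $l>k$. For $e\in E\setminus H$, take the function in $L_k\subseteq L_l$ that equals $1_e$ on $E$. By (6), it equals $1_e$ on $E\cup H$. It follows that
$$\rho_l(E\cup H)-\rho_l(H)=|E\setminus H|=\rho_l(E)-\rho_l(E\cap H).$$
This proves the claim. The pair is then modular for $u$, and Step 1 gives $D(E)=0$.

*Step 4: all events.*

The nonzero function $\varphi_1$ belongs to every $L_k$ with $k\ge1$, so it cannot vanish on a nonempty interpolation set. By Step 3, $D$ vanishes on all nonempty interpolation sets. It also vanishes on the staircase $\emptyset$. Applying Lemma 8 once more, with any numbering from Step 3 and $R=\emptyset$, gives $D=0$. ∎

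*Proof of Theorem 7.* Let $A$ be a staircase. Since $u_{FI}$ satisfies (1),
$$u_{FI}(A)=\big(\textstyle\bigotimes_ip_i\big)(A)\le u_{SI}(A)\le v(A)\le u_{FI}(A).$$
Proposition 9 gives $v=u_{FI}$. The last assertion follows from item 3 of Proposition 5. ∎

## 7. How much precision is gained

### 7.1. Comparison with the strong product

For flag marginals, let $W(m)$ be the sum of the $m$ largest product weights.

**Proposition 10.** *Let the marginals be flag models over one field.*

1. *For each $m$, $\max_{|E|=m}u_{FI}(E)=\max_{|E|=m}u_{SI}(E)=W(m)$.*
2. *Suppose that the marginals are symmetric, and let $v\ge u_{SI}$ be any 2-monotone model, whatever its marginals. For every event $E$, $u_{FI}(E)$ is at most twice the average of $v$ over the events of size $|E|$.*

*Proof.* Since $u_{FI}(E)$ is a sum of $|E|$ weights, it is at most $W(|E|)$. By Lemma 3, a product of marginal extreme points is a rearrangement of the product weights. This proves item 1.

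For item 2 we use the averaging argument behind correlation-gap bounds [5]. Let $N$ be the size of the joint space and $a(m)$ the average of $v$ over events of size $m$. By submodularity, $a$ is concave, and $a(0)=0$. The case $m=N$ is trivial, so let $m<N$.

Take an event of size $m$ maximising $u_{SI}$, and relabel each variable by an independent uniform permutation. The resulting random event $T$ satisfies $v(T)\ge W(m)$ and contains each point with probability $m/N$. For any $E$,
$$v(T)\le v(E)+\sum_{z\in T\setminus E}\big[v(E+z)-v(E)\big].$$
Averaging over $T$ and over all $E$ of size $m$ gives
$$W(m)\le a(m)+\tfrac mN(N-m)\big[a(m+1)-a(m)\big]\le2a(m).\qquad∎$$

### 7.2. Comparison with random sets

The first item below is essentially Ghirardato's characterisation of the Möbius product [13]. We include its short proof.

**Theorem 11.** *Let all $n$ marginals be the contaminated uniform model on $N\ge2$ states, with $0<\varepsilon<1$ and the basis of Example 2.*

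1. *The only belief function with these marginals that outer-approximates the strong product is the random set product.*
2. *$u_{FI}\le u_{RI}$.*
3. *There are $c>0$ and events $E_n$ such that $u_{RI}(E_n)\to1$ and $u_{FI}(E_n)=O(e^{-cn})$ as $n\to\infty$.*

*Proof.* For item 1, let $\Gamma$ be the random set of such a belief function, with projections $\Gamma_i$. By Lemma 1,
$$\Pr(\Gamma_i\subseteq A_i\text{ for all }i)=\prod_i\Pr(\Gamma_i\subseteq A_i).$$
Möbius inversion shows that the $\Gamma_i$ are independent. Upper factorisation on singletons then gives $\Pr(x\in\Gamma)=\Pr(x\in\prod_i\Gamma_i)$ for every $x$. Since $\Gamma\subseteq\prod_i\Gamma_i$, the two sets are almost surely equal.

For item 2, let $u$ and $F_s$ belong to the product of the first $n-1$ factors, and let $\mathcal Y$ be the last space. With $\eta=(1-\varepsilon)/N$, the space (3) for all $n$ factors is
$$F_{s/\eta}\otimes K^{\mathcal Y}+F_{s/(\varepsilon+\eta)}\otimes1.$$
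Let $E^y$ be the section of $E$ at $y\in\mathcal Y$, and let $A=\bigcup_yE^y$. The restriction of this space to $E$ has dimension at most
$$\sum_y\dim(F_{s/\eta}|_{E^y})+\dim(F_{s/(\varepsilon+\eta)}|_A)-\dim(F_{s/\eta}|_A).$$
Integration gives $u_{FI}(E)\le\eta\sum_yu(E^y)+\varepsilon u(A)$. Random set products satisfy the same recursion with equality, so item 2 follows by induction.

For item 3, let $h$ be the Shannon entropy of the weights $(\varepsilon+\eta,\eta,\dots,\eta)$. Strict concavity of entropy gives $h>(1-\varepsilon)\ln N$. Choose
$$(1-\varepsilon)\ln N<r<r'<h,$$
and let $E$ consist of $M=\lceil e^{rn}\rceil$ independent uniform points. A focal box with $J$ unrestricted coordinates misses $E$ with probability at most $\exp(-MN^{J-n})$. Under random set independence, $J/n\to\varepsilon$ in probability. The expectation of $u_{RI}(E)$ therefore tends to one, and we can choose $E_n$ with $|E_n|\le M$ and $u_{RI}(E_n)\to1$.

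On the other hand, $u_{FI}(E_n)$ is a sum of at most $M$ product weights. Those not exceeding $e^{-r'n}$ contribute at most $Me^{-r'n}$. The total of all larger weights is the probability that a sum of $n$ bounded i.i.d. variables of mean $h$ is less than $r'n$. This is exponentially small by Hoeffding's inequality. ∎

## 8. Illustrative examples

**Example 3.** Take $n$ contaminated fair coins with $0<\varepsilon<1$, and put $\alpha=(1+\varepsilon)/2$ and $\beta=(1-\varepsilon)/2$. The product basis consists of the multilinear monomials on $\{0,1\}^n$. Let $h_E(d)$ be the dimension of the polynomials of degree at most $d$ restricted to $E$, with $h_E(-1)=0$. This is the Hilbert function of $E$, familiar from circuit complexity [18]. Then
$$u_{FI}(E)=\sum_{d=0}^n\big[h_E(d)-h_E(d-1)\big]\alpha^{n-d}\beta^d.$$

Over $\mathbb F_2$, this expression is invariant under invertible affine maps. The event that the number of ones is even therefore has the same probability interval as a single coin, namely $[\beta,\alpha]$. Random set independence gives $[\tfrac12(1-\varepsilon)^n,\,1-\tfrac12(1-\varepsilon)^n]$, which tends to $[0,1]$.

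The field matters. Ranks over $\mathbb Q$ are at least those over $\mathbb F_2$. For this event and $n=3$, $h_E(1)$ is $4$ over $\mathbb Q$ and $3$ over $\mathbb F_2$. The product over $\mathbb Q$ is thus dominated.

**Example 4.** In Theorem 7, "undominated" cannot be strengthened to "dominating all others". Take four such coins and
$$E=\{0000,\,0111,\,1011,\,1101,\,1110\}.$$
The four nonzero vectors have determinant $-3$. So $h_E(1)=5$ over $\mathbb F_2$, while $h_E(1)=4$ over $\mathbb F_3$. The product over $\mathbb F_3$ is strictly more precise on $E$. A 2-monotone outer approximation dominating all others would equal the product over $\mathbb F_2$ by Theorem 7, so none exists.

**Example 5.** The marginals of [10, Example 6] give lower probabilities $0.2$ and $0.3$ to $x_1,x_2$, and $0.3$ and $0.4$ to $y_1,y_2$. Represent the first on $\{x_1,x_2,x_2'\}$, with $x_2'$ mapped to $x_2$. Use the functions $1_{\{x_1,x_2\}},1_{x_2},1_{x_2'}$, with weights $0.7,0.2,0.1$. Represent the second in the same way, with weights $0.6,0.3,0.1$.

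For the diagonal $\Delta=\{(x_1,y_1),(x_2,y_2)\}$, elimination gives
$$
\begin{aligned}
u_{FI}(\Delta)&=0.42+0.21+0.07+0.06+0.01=0.77,\\
u_{FI}(\Delta^c)&=0.42+0.21+0.07+0.06=0.76.
\end{aligned}
$$
The lower probabilities of $\Delta$ and $\Delta^c$ are $0.24$ and $0.23$, against $0.18$ and $0.17$ under random set independence. Although Theorem 7 does not cover this representation, these are exactly the values of the most specific approximation reported in [10].

## 9. Conclusions

For binary flag models, a 2-monotone approximation of independence can be explicit, associative and undominated at once, for any number of variables. Only the marginal bases need to be stored. Evaluating an event takes a number of operations polynomial in the size of the joint space, although that size is still exponential in the number of variables.

Theorem 11 shows that negative Möbius masses are useful even when all marginals are belief functions. Among conservative models that keep the marginals, they are necessary for any improvement on random set independence, and the improvement can be exponential.

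Outside binary flag models, the product depends on a representation and may be dominated, as Example 3 shows for a change of field. Whether an explicit, associative and undominated product exists for contaminations of arbitrary distributions, or for all probability intervals, remains open.
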